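# Efficient inference on variable importance from the ranks of the features

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonparametric $R^2$ importance of a group of features does not depend on the scale on which each feature is recorded. Its estimators, and the smoothness conditions that justify them, generally do. We show that this dependence can be removed at no first-order cost. We construct an estimator that sees the features only through their ranks and needs no tuning. For every joint distribution of the $p$ features, it is asymptotically efficient once the regression functions have finite sectional $r$-variation for some $r<4$. Existing theory of this type requires $r=1$, and for $r>4$ no estimator is uniformly root-$n$ consistent. In particular, Hölder smoothness above $p/4$ after unknown and possibly discontinuous monotone transformations is enough. This is the same threshold as when the correct scale is known. The estimator adapts to anisotropy and intrinsic dimension, and attains the minimax exponent at every smoothness when the feature distribution is unrestricted. We also determine, up to logarithms and for each individual regression function, the least bias attainable by a broad class of quadratic estimators when the scale is unknown. Our estimator attains it for all functions at once.

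**Keywords:** efficiency; invariance; nonparametric $R^2$; ranks; sectional variation; variable importance.

## 1 Introduction

Let $O_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent observations from a distribution $P_0$, with features $X_i\in\mathbb R^p$ and outcome $Y_i\in\mathbb R$. For a nonempty set $s\subseteq\{1,\ldots,p\}$, let $X_{(-s)}$ collect the features outside $s$, and put

$$\mu(x):=E(Y\mid X=x),\qquad \mu_s(x):=E(Y\mid X_{(-s)}=x_{(-s)}).$$

Williamson et al. (2017) proposed measuring the importance of the features in $s$ by

$$\psi_{0,s}:=\frac{E\{\mu(X)-\mu_s(X)\}^2}{\operatorname{var}(Y)}.\tag{1}$$

Their one-step estimator is efficient if both regressions are learned with mean squared error $o_P(n^{-1/2})$ and a Donsker condition holds. They also proved that (1) is unchanged by invertible transformations of the individual features. They noted that an estimate need not share this property, and left that issue for future work.

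The issue concerns assumptions as much as estimates. A regression function may be smooth in an underlying quantity and discontinuous in the score that records it. Passing to ranks makes any procedure invariant, but it also destroys smoothness. Even if all marginal densities are bounded above and below, an infinitely differentiable $\mu$ is in general only Lipschitz on the rank scale. Over Lipschitz classes, root-$n$ estimation is impossible when $p>4$. It is therefore natural to expect invariance to be expensive.

Earlier work falls into two groups. Methods in the first group use smoothness on the recorded scale. For Hölder smoothness $\alpha$, the rate condition above can be guaranteed only if $\alpha>p/2$ (Stone, 1982). Higher-order influence functions and double cross-fitting reduce this to $\alpha>p/4$ (Robins et al., 2008; Liu et al., 2017; Newey and Robins, 2018; McClean et al., 2024), and root-$n$ rates are impossible below that value (Robins et al., 2009). These results assume a feature density bounded above and below, or a comparable design condition. Aronow and Lopatto (2026) and Dobriban et al. (2026) study variance estimation with rough densities, again on a known scale.

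Methods in the second group use order alone. Rank statistics are well developed for a single feature (Chatterjee, 2021; Gamboa et al., 2022; Ngou et al., 2026). With several features, Cattaneo et al. (2025) combine rank matching with regression adjustment, whose accuracy is then needed on the rank scale. Closest to our work is the highly adaptive lasso (van der Laan, 2017; see also Schuler et al., 2024). It yields efficient inference when the regressions have bounded sectional variation, a scale-free condition that for smooth functions involves mixed derivatives of order $p$.

One would like an estimator that (i) is exactly invariant in finite samples, (ii) is justified by conditions that are themselves invariant and leave the feature distribution unrestricted, and (iii) needs no more smoothness than the best method that knows the correct scale. We construct such an estimator. The key is that the sum of the $n$ largest squared mixed increments of a function cannot grow under monotone transformations, yet retains the benefit of high-order smoothness. A single matrix built from the ranks has bias controlled by this sum.

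Section 2 contains the estimator, its properties and the matching lower bounds. Section 3 discusses limitations. All proofs are in the Supplementary material.

## 2 Invariant estimation in a nonparametric model

### 2.1 Parameter of interest and a scale-free measure of roughness

Throughout, $n\ge17$, $E(Y^4)<\infty$ and $v_0:=\operatorname{var}(Y)>0$. Limits are taken with $p$ fixed. The features may be dependent, discrete, unbounded or concentrated on a set of lower dimension.

Write $\varepsilon:=Y-\mu(X)$ and $\varepsilon_s:=Y-\mu_s(X)$, with variances $\theta_0$ and $\theta_{0,s}$. Then $\psi_{0,s}=(\theta_{0,s}-\theta_0)/v_0$. By Lemma 1 of Williamson et al. (2017), the nonparametric efficient influence function is

$$D^*_{s}(O):=\frac{\varepsilon_s^2-\varepsilon^2-\psi_{0,s}\{Y-E(Y)\}^2}{v_0}.$$

We denote its variance by $\sigma_{0,s}^2$.

No consistent estimator can be invariant under *all* invertible transformations of the features. Any two feature samples without ties are related by such a transformation, so the estimator would depend on the outcomes alone. We therefore work with monotone transformations. A *rescaling* is a map $g(x)=(g_1(x_1),\ldots,g_p(x_p))$ with each $g_j$ monotone, but not necessarily continuous or strictly monotone.

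A *grid* consists of a nonempty set $S$ of directions, a finite increasing sequence for each $j\in S$, and one fixed value for each $j\notin S$. A *cell* $c$ is obtained by choosing two consecutive values in each direction in $S$. The mixed increment $\Delta_cf$ is the alternating sum of $f$ over the $2^{|S|}$ corners of $c$. Define

$$\|f\|_{(r)}:=\sup\Big(\sum_c|\Delta_cf|^r\Big)^{1/r},\qquad V_n(f):=\sup\Big\{\sum_{c\in\mathcal C}(\Delta_cf)^2\Big\}^{1/2}.$$

The first supremum is over all grids. The second is over all grids and all sets $\mathcal C$ of at most $n$ of their cells.

We call $\|f\|_{(r)}$ the *sectional $r$-variation*. For $r=1$ it is the uniform sectional variation of Gill et al. (1995), without the supremum-norm term. For other $r$, see Dudley (1992) and Friz and Victoir (2011). Limiting the number of increments follows Chanturia (1974).

Both quantities are seminorms. A rescaling $g$ maps the cells of a grid either to distinct cells of another grid or to degenerate cells with zero increment. Hence

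$$V_n(f\circ g)\le V_n(f).\tag{2}$$

Our measure of roughness is

$$\rho_n(\mu):=\inf_f\Big[E\{\mu(X)-f(X)\}^2+\frac{V_n(f)^2}{n}\Big],$$

with the infimum over Borel functions. By (2), it is unchanged by bijective rescalings of the features. We define $\rho_n(\mu_s)$ in the same way from $X_{(-s)}$, and set it to zero if no features remain.

### 2.2 Estimation procedure

Let $L:=\lceil\log_2(2n)\rceil$ and $\mathbf y:=(Y_1,\ldots,Y_n)^\top$, and let $\mathbf 1$ be the vector of ones. The procedure has three steps.

1. Compute the centered ranks $R_{ij}:=\sum_k\operatorname{sign}(X_{ij}-X_{kj})$ and the matrix
$$K_{ik}:=\prod_{j=1}^p\frac1L\sum_{l=0}^{L-1}\Big(1-\frac{|R_{ij}-R_{kj}|}{2^l}\Big)_+.$$

2. Among symmetric positive semidefinite matrices with unit diagonal and $A\mathbf 1=0$, find the matrix $A$ that maximizes
$$\log\det(A+\mathbf 1\mathbf 1^\top/n)-\operatorname{tr}(KA)/L.\tag{3}$$

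3. Set $\hat\theta_n:=\mathbf y^\top A\mathbf y/n$.

Repeating these steps with $X_{(-s)}$ gives $A_s$ and $\hat\theta_{n,s}$, where an empty product equals one. With $v_n:=n^{-1}\sum_i(Y_i-\bar Y_n)^2$, the proposed estimator is

$$\hat\psi_{n,s}:=\frac{\hat\theta_{n,s}-\hat\theta_n}{v_n}.\tag{4}$$

Step 2 is a convex program, of the type used in covariance selection (Dempster, 1972), and does not involve the outcomes. The constraints make $(A\mathbf y)_i$ equal to $Y_i$ minus a linear prediction from the other outcomes. Thus $\hat\theta_n$ is a leave-one-out quadratic estimator. Prescribing the diagonal to remove the effect of heteroscedasticity is an established idea (Rao, 1970; Kline et al., 2020). The role of (3) is to do so while keeping $A$ symmetric and small on smooth functions.

### 2.3 Asymptotic behavior of the proposed estimator

The first lemma shows that each row of $A$ is close to the corresponding row of the identity. This is the source of efficiency.

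**Lemma 1.** *Problem (3) has a unique solution. It satisfies $A\preceq2I$, $AKA\preceq LA$, and $\sum_{k\ne i}A_{ik}^2\le6/L$ for every $i$.*

The second lemma is the central inequality. It is deterministic, and one matrix serves all functions.

**Lemma 2.** *For all points $X_1,\ldots,X_n\in\mathbb R^p$ and all $f:\mathbb R^p\to\mathbb R$, the vector $\mathbf f:=(f(X_1),\ldots,f(X_n))^\top$ satisfies*

$$\mathbf f^\top A\mathbf f\le2^pL^{4p+1}V_n(f)^2.$$

Together they give a finite-sample comparison with the estimator that knows $\mu$.

**Lemma 3.** *For every $P_0$,*

$$E\Big|\hat\theta_n-\frac1n\sum_{i=1}^n\varepsilon_i^2\Big|\le2^{p+1}L^{4p+2}\rho_n(\mu)+6\Big\{\frac{E(\varepsilon^4)}{nL}\Big\}^{1/2}.$$

*The same bound holds for $\hat\theta_{n,s}$, with $\mu_s$ and $\varepsilon_s$ in place of $\mu$ and $\varepsilon$.*

To estimate the variance, put $\hat e:=A\mathbf y$, $\hat e_s:=A_s\mathbf y$ and

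$$\hat\sigma_{n,s}^2:=\frac1{nv_n^2}\sum_{i=1}^n\big\{\hat e_{s,i}^2-\hat e_i^2-\hat\psi_{n,s}(Y_i-\bar Y_n)^2\big\}^2.$$

**Theorem 1.** *The statistics $\hat\psi_{n,s}$ and $\hat\sigma_{n,s}$ are unchanged by strictly monotone transformations of the individual features and by nonconstant affine transformations of the outcome. Suppose that*

$$\rho_n(\mu)+\rho_n(\mu_s)=O(n^{-1/2-\eta})\quad\text{for some }\eta>0.\tag{5}$$

*Then*

$$\hat\psi_{n,s}-\psi_{0,s}=\frac1n\sum_{i=1}^nD_s^*(O_i)+O_P\{(n\log n)^{-1/2}\},$$

*so that $\hat\psi_{n,s}$ is regular and efficient. Moreover, $\hat\sigma_{n,s}\to\sigma_{0,s}$ in probability. If $q$ is the $(1-\beta/2)$-quantile of the standard normal distribution, the interval*

$$\hat\psi_{n,s}\pm q\,n^{-1/2}\big(\hat\sigma_{n,s}^2+L^{-1/2}\big)^{1/2}$$

*has limiting coverage $1-\beta$ if $\sigma_{0,s}>0$, and limiting coverage one if $\sigma_{0,s}=0$.*

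The last case includes zero importance. The term $L^{-1/2}$ is a vanishing version of the variance inflation of Verdinelli and Wasserman (2024).

### 2.4 Smoothness on an unknown scale

We now describe functions that satisfy (5).

For $\alpha\in(0,\infty)^p$, let $\mathcal H(\alpha)$ consist of the Borel functions $f:[0,1]^p\to[-1,1]$ with the following property. On every line parallel to the $j$th axis, $f$ has $m_j:=\lceil\alpha_j\rceil-1$ derivatives, and the last is Hölder with exponent $\alpha_j-m_j$ and constant one.

A *box* is a product of intervals. A *step function* is a finite sum $h=\sum_Ba_B1_B$ over disjoint boxes, and its *size* is $(\sum_Ba_B^2)^{1/2}$. Every regression tree with axis-parallel splits is a step function.

A *Gaussian mixture kernel* has the form $\int\exp\{-\sum_jt_j^2(x_j-x_j')^2\}\,d\pi(t)$ for a probability measure $\pi$ on $[0,\infty)^p$. Examples are the Gaussian and Matérn kernels with arbitrary bandwidths.

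**Theorem 2.** *Let $r>2$ and $C_0<\infty$. Each of the following conditions implies $\rho_n(\mu)\le Cn^{-2/r}$, where $C$ depends only on $p$, $r$, $C_0$ and, in (b), $\alpha$.*

*(a) $\|\mu\|_{(r)}\le C_0$.*

*(b) $\mu=C_0\,f\circ g$ for some $f\in\mathcal H(\alpha)$ and some rescaling $g$ into $[0,1]^p$. In addition, $g(X)$ lies almost surely in a set that, for each $\tau\in(0,1]$, is covered by at most $C_0\tau^{-r}$ boxes with sides $\tau^{1/\alpha_1},\ldots,\tau^{1/\alpha_p}$.*

*(c) For each $\tau\in(0,1]$, $\mu$ is within $L_2(P_0)$-distance $\tau$ of a finite sum of step functions whose sizes add up to at most $C_0\tau^{1-r/2}$.*

*(d) For each $\tau\in(0,1]$, $\mu$ is within $L_2(P_0)$-distance $\tau$ of some $f\circ g$, where $g$ is a rescaling and $f$ has norm at most $C_0\tau^{1-r/2}$ in the reproducing kernel Hilbert space of a Gaussian mixture kernel. The kernel and $g$ may depend on $\tau$.*

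*Consequently, (5) holds if each of $\mu$ and $\mu_s$ is a finite sum of such functions with $r<4$.*

Condition (a) extends bounded sectional variation from $r=1$ to every $r<4$. It allows jumps. In any dimension, it also allows products of univariate Hölder functions on $[0,1]$ with exponent above $1/4$, which may be nowhere differentiable.

The covering condition in (b) always holds for $r\ge\sum_j1/\alpha_j$ and $C_0\ge2^p$. It therefore suffices that

$$\sum_{j=1}^p\frac1{\alpha_j}<4$$

on *some* scale. With a common smoothness this reads $\alpha>p/4$. It improves to $\alpha>d/4$ if the rescaled features lie in a set of box-counting dimension $d$. The two regressions, and different summands of either one, may be smooth on different scales.

Conditions (c) and (d) require only that a suitable tree ensemble or kernel approximation exist. It is never fitted. The estimator is given neither the scale, the smoothness, the intrinsic dimension nor which condition applies.

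### 2.5 Optimality of the proposed estimator

We first show that $V_n$ is intrinsic to the problem, one function at a time.

Consider estimators $\mathbf y^\top M\mathbf y/n$ of $\theta_0$, where $M$ is any measurable function of the features that is positive semidefinite with diagonal entries at least one. This class contains $\hat\theta_n$. It also contains the cross-validated error of every linear smoother, since then $M=(I-W)^\top(I-W)$ with $W_{ii}=0$.

For a bounded Borel function $f$, let $b_n(M;f)$ be the largest bias of such an estimator over all distributions whose regression function is $f\circ g$ for a bijective rescaling $g$.

**Theorem 3.** *For every bounded Borel function $f$,*

$$\frac{1}{e\,8^p}\,\frac{V_n(f)^2}{n}\le\inf_Mb_n(M;f)\le b_n(A;f)\le2^pL^{4p+1}\,\frac{V_n(f)^2}{n}.$$

The competitor $M$ need not be invariant and may be designed for $f$. Even so, it improves on $A$ by at most a logarithmic factor.

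We next compare with arbitrary estimators that know the correct scale. Let $\mathcal M(\alpha)$ be the model in which $X\in[0,1]^p$, $|Y|\le1$, $v_0\ge1/2$ and $\mu,\mu_s\in\mathcal H(\alpha)$.

**Theorem 4.** *Let $r:=\sum_j1/\alpha_j$ and $b:=\min(1/2,2/r)$. For every $\eta>0$,*

$$\sup_{P_0\in\mathcal M(\alpha)}P_0\big(|\hat\psi_{n,s}-\psi_{0,s}|>n^{-b+\eta}\big)\to0,$$

*whereas every sequence of estimators $T_n$ satisfies*

$$\liminf_{n\to\infty}\sup_{P_0\in\mathcal M(\alpha)}P_0\big(|T_n-\psi_{0,s}|>n^{-b-\eta}\big)\ge\tfrac12.$$

Invariance therefore leaves the minimax exponent unchanged at every smoothness.

The theorem also shows that the constant $4$ in Theorem 2 cannot be increased. Take $p=1$ and $\alpha=1/r$ with $r>4$. Members of $\mathcal H(1/r)$, continued as constants outside $[0,1]$, have $r$-variation at most one. Uniform root-$n$ estimation over an $r$-variation ball is thus impossible. Appending constant features gives the same conclusion for every $p$.

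### 2.6 Combination with machine learning techniques

A learner may exploit structure that $\rho_n$ does not capture. There is no need to choose between the two approaches. Let $\tilde\theta_n$ and $\tilde\theta_{n,s}$ be the cross-validated mean squared errors, with a fixed number of folds, of arbitrary predictors based on $X$ and on $X_{(-s)}$. Their difference is the numerator of the cross-fitted one-step estimator (Williamson et al., 2023). Define

$$\hat\psi^+_{n,s}:=\frac{\min(\hat\theta_{n,s},\tilde\theta_{n,s})-\min(\hat\theta_n,\tilde\theta_n)}{v_n}.$$

**Theorem 5.** *Suppose that, for each of the two regressions separately, either $\rho_n=O(n^{-1/2-\eta})$ for some $\eta>0$, or the fits on all training folds have squared $L_2(P_0)$-error $o_P(n^{-1/2})$. Then $\hat\psi^+_{n,s}$ is asymptotically linear with influence function $D_s^*$.*

The combined estimator remains exactly invariant if the learners are equivariant.

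## 3 Conclusion

Efficient inference on $\psi_{0,s}$ does not require knowing the scale on which the regression functions are smooth. The ranks suffice, for every feature distribution, down to the smoothness at which root-$n$ estimation fails for all methods.

The logarithmic factors grow quickly with $p$, and we have not studied finite-sample performance numerically. These factors can be reduced for functions of few features. Replacing each factor $\kappa$ of $K$ by $(p+\kappa)/(p+1)$ gives a matrix that dominates $e^{-1}p^{-d}$ times the matrix built from any $d$ features. For a function of $d$ features, the constant in Lemma 2 then becomes $e(2p)^dL^{4d+1}$.

At $r=4$ we determine the exponent, but not whether efficiency is possible. At zero importance our interval is conservative, and we make no claim of optimal power; see Lundborg et al. (2024) for tests aimed at that case.

## References

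P. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

M. Cattaneo, F. Han, and Z. Lin. On Rosenbaum's rank-based matching estimator. *Biometrika*, 112, 2025.

Z. Chanturia. The modulus of variation of a function and its application in the theory of Fourier series. *Doklady Akademii Nauk SSSR*, 214, 1974.

S. Chatterjee. A new coefficient of correlation. *Journal of the American Statistical Association*, 116, 2021.

A. Dempster. Covariance selection. *Biometrics*, 28, 1972.

E. Dobriban, R. Mukherjee, J. Robins, and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

R. Dudley. Fréchet differentiability, $p$-variation and uniform Donsker classes. *Annals of Probability*, 20, 1992.

P. Friz and N. Victoir. A note on higher dimensional $p$-variation. *Electronic Journal of Probability*, 16, 2011.

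F. Gamboa, P. Gremaud, T. Klein, and A. Lagnoux. Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. *Bernoulli*, 28, 2022.

R. Gill, M. van der Laan, and J. Wellner. Inefficient estimators of the bivariate survival function for three models. *Annales de l'Institut Henri Poincaré*, 31, 1995.

P. Kline, R. Saggio, and M. Sølvsten. Leave-out estimation of variance components. *Econometrica*, 88, 2020.

L. Liu, R. Mukherjee, W. Newey, and J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.

A. Lundborg, I. Kim, R. Shah, and R. Samworth. The projected covariance measure for assumption-lean variable significance testing. *Annals of Statistics*, 52, 2024.

J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.

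A. McClean, S. Balakrishnan, E. Kennedy, and L. Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175, 2024.

W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

M. Ngou, Y. Li, Z. Lin, and Z. Cai. BRACE: blockwise rank aggregation for correlation estimation. arXiv:2609.28269, 2026.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*, 20, 2007.

C. Rao. Estimation of heteroscedastic variances in linear models. *Journal of the American Statistical Association*, 65, 1970.

J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

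A. Schuler, A. Hagemeister, and M. van der Laan. Highly adaptive ridge. arXiv:2410.02680, 2024.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

M. van der Laan. A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *International Journal of Biostatistics*, 13, 2017.

I. Verdinelli and L. Wasserman. Decorrelated variable importance. *Journal of Machine Learning Research*, 25, 2024.

B. Williamson, P. Gilbert, N. Simon, and M. Carone. Nonparametric variable importance assessment using machine learning techniques. *UW Biostatistics Working Paper Series*, 422, 2017.

B. Williamson, P. Gilbert, N. Simon, and M. Carone. A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association*, 118, 2023.

Z. Zeng, S. Balakrishnan, Y. Han, and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

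## Supplementary material

### Proofs of lemmas and theorems

Below, $\|\cdot\|$ is the Euclidean norm and $H:=I-\mathbf 1\mathbf 1^\top/n$.

We use a random binning representation of $K$, in the manner of Rahimi and Recht (2007). For $t\in\mathbb Z^p$, let $\mathcal D_t$ be the family of products of integer intervals $t_j+[a_j2^{l_j},(a_j+1)2^{l_j})$, with $a_j\in\mathbb Z$ and $0\le l_j<L$. Let $t$ be uniform on $\{0,\ldots,2^L-1\}^p$. Two integers at distance $d$ share an interval of length $2^l$ with probability $(1-d/2^l)_+$. Hence, for $u\in\mathbb R^n$,

$$E_t\sum_{Q\in\mathcal D_t}\Big(\sum_{i:R_i\in Q}u_i\Big)^2=L^p\,u^\top Ku.\tag{6}$$

In particular, $K$ is positive semidefinite. Its entries lie in $[0,1]$.

**Proof of Lemma 1.** The feasible set is compact and convex, and contains $nH/(n-1)$, at which the objective is finite. The objective is upper semicontinuous, and strictly concave where finite. It therefore has a unique maximizer $A$, which is positive definite on $\mathbf 1^\perp$. Let $A^+$ be its pseudoinverse, so that $AA^+=H$.

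If $Z$ is symmetric with $Z\mathbf 1=0$ and zero diagonal, then $A+tZ$ is feasible for small $|t|$. Differentiating (3) gives $\operatorname{tr}\{(A^+-HKH/L)Z\}=0$. Among symmetric matrices that annihilate $\mathbf 1$, these $Z$ form the orthogonal complement of $\{H\Gamma H:\Gamma\text{ diagonal}\}$. Thus, for some $\Gamma=\operatorname{diag}(\gamma_1,\ldots,\gamma_n)$,

$$A^+=H(\Gamma+K/L)H.\tag{7}$$

Multiplying by $A$ and taking traces gives $n-1=\sum_k\gamma_k+\operatorname{tr}(AK)/L\ge\sum_k\gamma_k$.

Fix $i$, and let $u_i=1$ and $u_k=-1/(n-1)$ for $k\ne i$. Then $u=AA^+u$ and $u^\top Ku\le2$. The Cauchy–Schwarz inequality for the form $A$ gives $u_i^2\le A_{ii}\,u^\top A^+u$. Therefore

$$1\le\gamma_i+\frac{\sum_{k\ne i}\gamma_k}{(n-1)^2}+\frac2L\le\gamma_i\Big\{1-\frac1{(n-1)^2}\Big\}+\frac1{n-1}+\frac2L.$$

Since $6\le L\le n-1$, we obtain $\gamma_i\ge1-3/L\ge1/2$.

By (7), $A^+\succeq(1-3/L)H$, so $A\preceq(1-3/L)^{-1}I\preceq2I$. It follows that

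$$\sum_kA_{ik}^2=(A^2)_{ii}\le(1-3/L)^{-1}A_{ii}\le1+6/L.$$

Also by (7), $HKH\preceq LA^+$. Multiplying on both sides by $A$ gives $AKA\preceq LA$. □

**Proof of Lemma 2.** *Step functions.* Let $h=\sum_Ba_B1_B$ have size $\|a\|$. Replace the $j$th side of each box $B$ by the smallest integer interval containing the ranks $R_{ij}$ of the observed values in that side. This produces disjoint, possibly empty, integer boxes $B'$ such that $X_i\in B$ if and only if $R_i\in B'$.

We use the standard dyadic decomposition of boxes (see, e.g., Matoušek et al., 2020). Fix $t$. Each side of $B'$ has fewer than $2^L$ elements. It is the disjoint union of its maximal shifted dyadic subintervals, of which there are at most two of each length. So $B'$ is a disjoint union of at most $(2L)^p$ members of $\mathcal D_t$, and different boxes use different members. Hence

$$h(X_i)=\sum_{Q\in\mathcal D_t}c_Q1(R_i\in Q),\qquad\sum_Qc_Q^2\le(2L)^p\|a\|^2.$$

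Applying the Cauchy–Schwarz inequality and averaging over $t$ with (6), we get

$$(u^\top\mathbf h)^2\le(2L^2)^p\|a\|^2\,u^\top Ku\quad\text{for all }u.$$

Take $u=A\mathbf h$ and use $AKA\preceq LA$. This yields

$$\mathbf h^\top A\mathbf h\le2^pL^{2p+1}\|a\|^2.\tag{8}$$

*General functions.* List the distinct observed values of feature $j$ as $z_{j,0}<z_{j,1}<\cdots$, and restrict $f$ to the product of these lists. Let $\Pi_{j,l}$ be the operator that replaces the $j$th argument $z_{j,m}$ by $z_{j,\,2^l\lfloor m/2^l\rfloor}$. Then $\Pi_{j,0}$ is the identity. Since $2^{L-1}\ge n$, the operator $\Pi_{j,L-1}$ fixes the $j$th argument at $z_{j,0}$. Telescoping in each coordinate gives

$$f=\prod_{j=1}^p\Big\{\Pi_{j,L-1}+\sum_{l=0}^{L-2}(\Pi_{j,l}-\Pi_{j,l+1})\Big\}f.$$

Expanding the product gives $L^p$ terms. One is constant and is annihilated by $A$.

Any other term takes a difference at some level $l_j$ for each $j$ in a nonempty set $S$, and fixes the remaining arguments. At the point with indices $(m_1,\ldots,m_p)$, this term depends only on the integers $k_j:=\lfloor m_j/2^{l_j}\rfloor$, $j\in S$. It vanishes unless all of them are odd. In that case it equals $\Delta_cf$, where $c$ has sides

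$$[z_{j,(k_j-1)2^{l_j}},\ z_{j,k_j2^{l_j}}],\qquad j\in S.$$

Distinct vectors $(k_j)_{j\in S}$ correspond to distinct cells of a single grid, and to disjoint boxes of arguments. At most $n$ of these boxes contain an observation. On the sample, the term therefore agrees with a step function of size at most $V_n(f)$.

Now apply (8) and the triangle inequality for the seminorm $u\mapsto(u^\top Au)^{1/2}$. We obtain $\mathbf f^\top A\mathbf f\le L^{2p}\cdot2^pL^{2p+1}V_n(f)^2$. □

**Proof of Lemma 3.** Let $\boldsymbol\mu$ and $\boldsymbol\varepsilon$ be the vectors of regression values and errors. Put $\sigma_i^2:=E(\varepsilon_i^2\mid X_i)$, $\sigma_*^2:=\max_i\sigma_i^2$ and $m:=\{E(\varepsilon^4)\}^{1/2}$. Then $E(\sigma_i^4)\le m^2$ and $E(\sigma_*^2)\le m\sqrt n$. Write

$$n\hat\theta_n-\|\boldsymbol\varepsilon\|^2=\underbrace{\boldsymbol\varepsilon^\top(A-I)\boldsymbol\varepsilon}_{S_1}+\underbrace{2\boldsymbol\varepsilon^\top A\boldsymbol\mu}_{S_2}+\underbrace{\boldsymbol\mu^\top A\boldsymbol\mu}_{S_3}.\tag{9}$$

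Given the features, $A$ is fixed and the errors are independent and centered. Since $A-I$ has zero diagonal, Lemma 1 gives

$$E(S_1^2)=2E\sum_{i\ne k}A_{ik}^2\sigma_i^2\sigma_k^2\le2E\sum_i\sigma_i^4\sum_{k\ne i}A_{ik}^2\le12nm^2/L.\tag{10}$$

For any $f$, Lemmas 1 and 2 give $S_3\le4\|\boldsymbol\mu-\mathbf f\|^2+2^{p+1}L^{4p+1}V_n(f)^2$. Hence

$$E(S_3)\le2^{p+1}L^{4p+1}\,n\rho_n(\mu).\tag{11}$$

Finally, $A^2\preceq2A$ implies

$$E(S_2^2\mid X_1,\ldots,X_n)\le8\sigma_*^2S_3.\tag{12}$$

Thus $E|S_2|\le\{8m\sqrt n\,E(S_3)\}^{1/2}\le2m\sqrt{n/L}+\sqrt L\,E(S_3)$. Add the three bounds, divide by $n$, and use $\sqrt{12}+2\le6$ and $1+\sqrt L\le L$.

For the reduced regression, apply the same argument to the data $(X_{i,(-s)},Y_i)$. If no features remain, then $S_2=S_3=0$ because $A_s\mathbf 1=0$. □

**Proof of Theorem 1.** A strictly monotone transformation of feature $j$ multiplies all the $R_{ij}$ by a common sign. It therefore leaves $A$ and $A_s$ unchanged. Both matrices annihilate $\mathbf 1$, which gives invariance to shifts of the outcome. Both statistics are homogeneous of degree zero in $\mathbf y$.

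We have $v_n=n^{-1}\sum_i\{Y_i-E(Y)\}^2+O_P(n^{-1})$. Lemma 3 and (5) then give

$$v_n(\hat\psi_{n,s}-\psi_{0,s})=\frac{v_0}n\sum_iD_s^*(O_i)+O_P\{(nL)^{-1/2}\}.$$

The expansion follows because $v_0/v_n=1+O_P(n^{-1/2})$. An asymptotically linear estimator with the efficient influence function is regular and efficient.

For the variance, write $\hat e-\boldsymbol\varepsilon=(A-I)\boldsymbol\varepsilon+A\boldsymbol\mu$. Expand the fourth moments conditionally on the features, and use the Cauchy–Schwarz inequality and Lemma 1:

$$E\sum_i\{(A-I)\boldsymbol\varepsilon\}_i^4\le3E\sum_i\Big(\sum_{k\ne i}A_{ik}^2\varepsilon_k^2\Big)^2\le3(6/L)^2nm^2.$$

Also, $\sum_i(A\boldsymbol\mu)_i^4\le\|A\boldsymbol\mu\|^4\le4S_3^2=o_P(n)$ by (5) and (11). Thus $n^{-1}\sum_i(\hat e_i-\varepsilon_i)^4\to0$ in probability. By the Cauchy–Schwarz inequality, so does $n^{-1}\sum_i(\hat e_i^2-\varepsilon_i^2)^2$. The same holds for the reduced regression. Consistency of $\hat\sigma_{n,s}$ now follows from that of $\hat\psi_{n,s}$, $\bar Y_n$ and $v_n$, and the law of large numbers.

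If $\sigma_{0,s}>0$, the coverage statement follows from the central limit theorem. If $\sigma_{0,s}=0$, then $D_s^*=0$ almost surely. The error is then $O_P\{(nL)^{-1/2}\}$, while the half-width is at least $qn^{-1/2}L^{-1/4}$. □

**Proof of Theorem 2.** *Part (a).* Hölder's inequality gives $V_n(\mu)\le n^{1/2-1/r}\|\mu\|_{(r)}$. Take $f=\mu$ in the definition of $\rho_n$.

*Part (c).* Fix a grid and a family of disjoint boxes. The entries of the matrix $(\Delta_c1_B)_{c,B}$ lie in $\{0,\pm1\}$. Each column has at most $2^p$ nonzero entries, because the indicator of an interval changes value at most twice. Each row has at most $2^p$ nonzero entries, because each corner of a cell lies in at most one box. By the Schur test,

$$\big\|(\Delta_c1_B)_{c,B}\big\|_{\mathrm{op}}\le2^p.\tag{13}$$

Hence $V_n(h)\le2^p\|a\|$ for a step function of size $\|a\|$. Under (c), $\rho_n(\mu)\le\tau^2+4^pC_0^2\tau^{2-r}/n$. Take $\tau=n^{-1/r}$.

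*Part (d).* Comparing Fourier transforms shows that $2e^{-|x|}-e^{-x^2}$ is positive definite, since $\sqrt\pi e^{-\omega^2/4}\le4/(1+\omega^2)$. By the Schur product theorem, the kernel $\exp\{-\sum_jt_j^2(x_j-x'_j)^2\}$ is dominated in the semidefinite order by $2^p\exp(-\sum_jt_j|x_j-x_j'|)$. The last exponential is the probability that $x$ and $x'$ share a box when the axes are cut by independent Poisson processes of rates $t_j$.

For a unit vector $(w_c)$, regard $u:=\sum_cw_c\Delta_c$ as a finitely supported signed measure. By (13), $\sum_Bu(B)^2\le4^p$ for every partition into boxes. Thus $\iint\kappa\,du\,du\le8^p$ for every Gaussian mixture kernel $\kappa$. The reproducing property gives $(\sum_cw_c\Delta_cf)^2\le8^p\|f\|_\kappa^2$, so $V_n(f)^2\le8^p\|f\|_\kappa^2$. Use (2) and conclude as in part (c).

*Part (b).* Let $\mathcal E$ be the set in the covering condition. For $l\ge0$, partition $[0,1]^p$ into boxes with sides $2^{-\lceil l/\alpha_j\rceil}$. These partitions are nested. At most $3^pC_02^{lr}$ boxes of level $l$ meet $\mathcal E$.

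On each box, let $J_j$ be polynomial interpolation of degree $m_j$ in the $j$th coordinate, at nodes in fixed relative positions. Its operator norm for the supremum norm does not depend on the box. Taylor's theorem gives $\|(I-J_j)f\|_\infty\le C2^{-l}$. Let $f_l$ equal $J_1\cdots J_pf$ on each box of level $l$. The identity

$$I-J_1\cdots J_p=\sum_jJ_1\cdots J_{j-1}(I-J_j)$$

shows that $\|f-f_l\|_\infty\le C2^{-l}$.

Put $f_{-1}:=0$. Let $q_l$ equal $f_l-f_{l-1}$ on the boxes of level $l$ that meet $\mathcal E$, and zero elsewhere. Then $\|q_l\|_\infty\le C2^{-l}$, and $\tilde f:=\sum_lq_l$ agrees with $f$ on $\mathcal E\cap[0,1]^p$. We claim that

$$V_n(q_l)\le C2^{-l}\min(n^{1/2},2^{lr/2}).\tag{14}$$

The first bound follows from the supremum norm.

For the second, let $u_B(x)\in[0,1]^p$ be the relative coordinates in the box $B$, and expand

$$q_l(x)=\sum_\nu\sum_Ba_{B,\nu}\,u_B(x)^\nu\,1_B(x).$$

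There are boundedly many multi-indices $\nu$. Equivalence of norms on polynomials of bounded degree gives $|a_{B,\nu}|\le C2^{-l}$. Now $u^\nu=\Pr(\xi\le u)$ coordinatewise, where the $\xi_j$ are independent and $\xi_j$ is the maximum of $\nu_j$ independent uniform variables, or zero if $\nu_j=0$. For each $\nu$, the inner sum is therefore the expectation of the random step function

$$\sum_Ba_{B,\nu}\,1\{x\in B,\ u_B(x)\ge\xi\}.$$

Its size is at most $C2^{-l}2^{lr/2}$. Minkowski's inequality and (13) prove (14).

Since $r>2$, summing (14) gives $V_n(\tilde f)\le Cn^{1/2-1/r}$. We have $\mu(X)=C_0\tilde f(g(X))$ almost surely, so (2) yields $\rho_n(\mu)\le Cn^{-2/r}$.

Finally, $\rho_n^{1/2}$ is subadditive by Minkowski's inequality, which covers finite sums. □

**Proof of Theorem 3.** The bias of $\mathbf y^\top M\mathbf y/n$ is

$$\frac1nE\sum_i(M_{ii}-1)\sigma_i^2+\frac1nE(\boldsymbol\mu^\top M\boldsymbol\mu).$$

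For $M=A$ the first term vanishes, so the upper bound follows from Lemma 2 and (2). In general the first term is nonnegative, and it suffices to bound the second from below.

Fix a grid with directions $S$ and a set $\mathcal C$ of at most $n$ cells. Classify the cells by the parities of their positions in each direction. Some class $\mathcal C'$ carries at least a fraction $2^{-p}$ of $\sum_{\mathcal C}(\Delta_cf)^2$. In each direction, the sides of the cells in $\mathcal C'$ are equal or disjoint.

Let $x_c$ be the center of $c$, and let $x_0$ have coordinates larger than all grid values. Give probability $1/n$ to each $x_c$ with $c\in\mathcal C'$, and the remaining probability to $x_0$.

Attach an independent uniform sign to each distinct side in each direction $j\in S$. Let $g_j$ be an increasing bijection that fixes $x_{0,j}$ and sends the midpoint of each side to its left or right endpoint according to the sign. For $j\notin S$, let $g_j$ be the identity.

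Then $f(g(x_c))$ is a multilinear polynomial in the $|S|$ signs attached to $c$. The coefficient of their product $\chi_c$ is $2^{-|S|}\Delta_cf$. The monomial $\chi_c$ does not occur at any other support point.

Expand the vector $\boldsymbol\mu=(f(g(X_i)))_i$ in monomials of the signs. These are orthonormal, and $M$ is positive semidefinite and does not depend on the signs. Averaging over the signs therefore gives

$$E_g(\boldsymbol\mu^\top M\boldsymbol\mu)\ge4^{-p}\sum_{c\in\mathcal C'}(\Delta_cf)^2\,\mathbf 1_c^\top M\mathbf 1_c,$$

where $\mathbf 1_c$ marks the observations equal to $x_c$. If there is exactly one such observation, then $\mathbf 1_c^\top M\mathbf 1_c\ge1$. This has probability $(1-1/n)^{n-1}\ge e^{-1}$.

Some choice of $g$ thus gives bias at least $e^{-1}8^{-p}n^{-1}\sum_{\mathcal C}(\Delta_cf)^2$. Take the supremum over grids and over $\mathcal C$. □

**Proof of Theorem 4.** *Upper bound.* Apply Theorem 2(b), with exponent $\max(r,3)$, to both regressions. By Lemma 3 and boundedness of $Y$, the mean absolute errors of $\hat\theta_n$, $\hat\theta_{n,s}$ and $v_n$ are $O(L^{4p+2}n^{-b})$ uniformly over $\mathcal M(\alpha)$. Since $v_0\ge1/2$ and $0\le\psi_{0,s}\le1$, Markov's inequality gives the claim.

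*Lower bound.* We match the moments of random design weights. Zeng et al. (2024) use this device for treatment effects with discrete covariates.

For $\tau\in(0,1]$, cut the $j$th axis of $[0,1]^p$ into $\lceil\tau^{-1/\alpha_j}\rceil$ equal pieces. This gives $N\ge\tau^{-r}$ boxes. Fix a smooth function $\varphi$ with $|\varphi|\le1$ and compact support in $(0,1)^p$. Choose it to take the values $1,-1,0$ at three interior points that differ only in one coordinate belonging to $s$. Let $\varphi_B$ and $x_B^+,x_B^-,x_B^0$ be the copies of these in the box $B$.

Given signs $\xi_B$ and weights $U_B\in[1,2]$, set

$$\mu:=c\tau\sum_B\frac{\xi_B}{U_B}\varphi_B.$$

For a small enough constant $c\le1/2$, we have $\mu\in\mathcal H(\alpha)$. Draw a box uniformly. Within it, let $X$ equal $x_B^+$, $x_B^-$ or $x_B^0$ with probabilities $U_B/4$, $U_B/4$ and $1-U_B/2$. Let $Y\in\{-1,1\}$ have conditional mean $\mu(X)$.

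The outcome has mean zero within each box, and the box determines $X_{(-s)}$. Hence $\mu_s=0$, $v_0=1$ and

$$\psi_{0,s}=\frac{c^2\tau^2}{2N}\sum_B\frac1{U_B}.\tag{15}$$

Within a box, $(x_B^\pm,y)$ has probability $(U_B\pm yc\tau\xi_B)/8$, and $(x_B^0,y)$ has probability $(2-U_B)/4$. All of these are affine in $U_B$.

Suppose first that $r\le4$. Take $\tau=1$, so that $N=1$, and fix $\xi=1$. Compare $U=1$ with $U=1+n^{-1/2-\eta/2}$. The squared Hellinger distance for one observation is $O(n^{-1-\eta})$, so the total variation distance between the two sample distributions tends to zero. The values of (15) differ by order $n^{-1/2-\eta/2}$. This proves the claim.

Now let $r>4$. Fix an integer $J>4/(r\eta)$ and take $\tau=n^{-(1+2/J)/r}$, so that $N\ge n^{1+2/J}$. Let $\pi_0$ and $\pi_1$ put mass $2^{-J}\binom{J+1}{i}$ at $1+i/(J+1)$, for even and for odd $i\in\{0,\ldots,J+1\}$ respectively. Their difference is a multiple of a finite difference of order $J+1$. They therefore have the same moments up to order $J$. They give different means to $1/U$, because the derivative of $1/u$ of order $J+1$ has constant sign on $[1,2]$.

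Form two priors by drawing independent uniform signs, and independent weights from $\pi_0$ or from $\pi_1$. The box labels of the sample have the same distribution under both. Given labels for which no box has more than $J$ observations, the likelihood is a polynomial of degree at most $J$ in each $U_B$. The two mixtures then coincide. Their total variation distance is consequently at most

$$\binom n{J+1}N^{-J}\le\frac1n.$$

By (15) and the law of large numbers, $\psi_{0,s}/\tau^2$ converges in probability to different constants under the two priors. Also $n^{-2/r-\eta}=o(\tau^2)$. Compare $T_n/\tau^2$ with the midpoint of these constants. The two error probabilities of this test add up to at least $1-1/n$. Under one of the priors, $|T_n-\psi_{0,s}|$ therefore exceeds $n^{-2/r-\eta}$ with probability at least $1/2-o(1)$. □

**Proof of Theorem 5.** We treat the full regression. The reduced one is identical, conditioning on $X_{(-s)}$ in place of $X$. Put $\theta_n^\circ:=\|\boldsymbol\varepsilon\|^2/n$. Since $E(\sigma_i^4)<\infty$, we have $\sigma_*^2=o_P(n^{1/2})$.

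We first show that neither candidate falls materially below $\theta_n^\circ$, under no further conditions. By (12), $|S_2|\le2Z\sigma_*S_3^{1/2}$ for some $Z=O_P(1)$. Hence $S_2+S_3\ge-Z^2\sigma_*^2$. With (9) and (10), this gives $\hat\theta_n\ge\theta_n^\circ-o_P(n^{-1/2})$.

For a validation fold, let $u$ be the vector of differences between $\mu$ and the fitted function on that fold. The fold contributes $\|u\|^2+2\sum_iu_i\varepsilon_i$ to $n(\tilde\theta_n-\theta_n^\circ)$. Conditioning on the training data and on all the features gives $|\sum_iu_i\varepsilon_i|\le Z'\sigma_*\|u\|$ with $Z'=O_P(1)$. The contribution is thus at least $-Z'^2\sigma_*^2$, and $\tilde\theta_n\ge\theta_n^\circ-o_P(n^{-1/2})$.

If the condition on $\rho_n$ holds, Lemma 3 gives $\hat\theta_n=\theta_n^\circ+o_P(n^{-1/2})$. If instead the condition on the learner holds, the conditional Markov inequality gives $\|u\|^2=o_P(n^{1/2})$ in every fold, and so $\tilde\theta_n=\theta_n^\circ+o_P(n^{-1/2})$. In either case,

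$$\min(\hat\theta_n,\tilde\theta_n)=\theta_n^\circ+o_P(n^{-1/2}).$$

The expansion of $\hat\psi^+_{n,s}$ now follows as in the proof of Theorem 1. □
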